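# A SHORT CONVERGENCE PROOF FOR A GLOBAL OPTIMIZATION ALGORITHM FOR SUM OF LINEAR RATIOS PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang and Shen proposed a branch and bound algorithm for minimizing a sum of $p$ ratios of positive affine functions over a nonempty polytope. We give a short, self-contained proof of their convergence theorem, for every tolerance $\varepsilon\ge 0$ and under their hypotheses. It consists of two estimates for the lower bound and a count of nodes in a binary tree. No equivalent problem, nested sequence of boxes or volume estimate is needed. For $\varepsilon>0$ the same count bounds the number of linear programs solved up to termination. With nonconstant denominators, the bound is the product stated by Huang and Shen with each factor rounded up to a power of two. An example shows that their product can be exceeded.

**Key words:** *sum of linear ratios, branch and bound, convergence, computational complexity*

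**Mathematics Subject Classification:** *90C26, 90C32*

## 1 Introduction

The problem studied in this note is

$$(\mathrm P):\quad v=\min\Big\{\phi(x)=\sum_{i=1}^p\frac{f_i(x)}{g_i(x)}\ \Big|\ x\in\Omega\Big\},$$

where $\Omega=\{x\in R^n\mid Ax\le b,\ x\ge0\}$ is nonempty and compact, and the functions $f_i,g_i$ are affine and positive on $\Omega$. These are the standing assumptions of Huang and Shen [7], and they remain in force throughout.

Many branch and bound methods are available for (P). Benson [2] combined simplicial subdivision with duality bounds, and Jiao and Liu [8] and Jiao and Shang [9] used linear relaxations. Huang and Shen [7], building on the multiplier bounds of Xia et al. [12], branch on the values of the denominators and solve one linear program per iteration. Their main result [7, Theorem 4.2] says that a finite run returns an $\varepsilon$-optimal point, and that in an infinite run every accumulation point of the incumbents is optimal.

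The proof in [7] has three stages. Two equivalence theorems turn (P) into a two-layer problem. Duality at every parameter value then gives a minorant of the outer objective. Finally, limits are taken along nested boxes, whose shrinking to a point is used without proof.

The last stage follows the general theory of Horst and Tuy [6]. A compact version is given by Matthiesen et al. [10, Theorem 1], who quote the shrinking as a separate result. Balakrishnan et al. [1] (see also [3]) avoid nested sequences: they find a box of small volume, control the ratio of its edges, and deduce that its diameter is small. To apply either general argument to (P), one must still show that the lower bounds are valid and become tight.

Our proof makes two simplifications. First, we evaluate the minorant at $t=g(x)$ and compare it directly with $\phi(x)$. This single inequality replaces both equivalence theorems and the duality argument at variable parameters. Second, a selected box with an edge longer than $\delta$ has bounded depth in the search tree, so there are only finitely many such boxes. This replaces both the nested sequence argument and the volume argument, and it also yields the complexity bound. Apart from elementary facts about continuous functions, we use only the existence of optimal multipliers for a linear program, which is needed to define the algorithm.

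The relaxation and the algorithm are those of [7]. Lemma 2.1(a) below specializes the estimate in [7, Section 3], and Lemma 2.1(b) is essentially [7, Lemma 4.1]. Both are proved here in full. Counting nodes by depth is a familiar device in complexity analysis, used for instance by Munos [11] and by Dym and Kovalsky [5]. That a lower bound matters only on a box containing a minimizer is emphasized in [4, 5]. Our contribution is the shorter route to the theorem, together with a correction of the complexity bound [7, Theorem 4.4].

Section 2 treats the relaxation. Section 3 states the algorithm and proves the convergence and complexity theorems. Section 4 contains the example, and Section 5 concludes.

## 2 Convex Relaxation Technique

This section recalls the lower bound of [7] and proves the two properties that we need. Write $g=(g_1,\dots,g_p)$ and put

$$\underline t_i^0=\min_{x\in\Omega}g_i(x),\qquad \bar t_i^0=\max_{x\in\Omega}g_i(x),\qquad \bar f_i=\max_{x\in\Omega}f_i(x),$$

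$$\theta=\min_i\underline t_i^0,\qquad U=\max_i\bar f_i,\qquad K=\frac{pU}{\theta^2}.$$

The initial box $T^0=[\underline t^0,\bar t^0]$ contains $g(\Omega)$ and has edge lengths $L_i=\bar t_i^0-\underline t_i^0$. We denote by $w(T)$ the length of a longest edge of a box $T$.

To a box $T=[\underline t,\bar t]\subseteq T^0$ we attach the linear program

$$(\mathrm P_{\underline t}):\quad h(\underline t)=\min\Big\{\sum_{i=1}^p\frac{f_i(x)}{\underline t_i}\ \Big|\ x\in\Omega,\ g(x)\ge\underline t\Big\}.$$

If it is infeasible, we set $LB(T)=+\infty$. This is the usual convention for a case that [7] does not discuss. Otherwise let $\bar x$ be an optimal solution, and let $\lambda\ge0$ be an optimal multiplier for the constraints $g(x)\ge\underline t$, which means that

$$h(\underline t)+\lambda^\top(g(x)-\underline t)\le\sum_{i=1}^p\frac{f_i(x)}{\underline t_i}\qquad\text{for all }x\in\Omega.\tag{2.1}$$

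Such a multiplier exists by linear programming duality. The lower bound of [7] is

$$LB(T)=\min_{t\in T}\underline h(t),\qquad \underline h(t)=h(\underline t)+\lambda^\top(t-\underline t)-\sum_{i=1}^p\bar f_i\Big(\frac1{\underline t_i}-\frac1{t_i}\Big).\tag{2.2}$$

**Lemma 2.1.** *Let $T=[\underline t,\bar t]\subseteq T^0$.*

(a) *If $x\in\Omega$ and $g(x)\in T$, then $LB(T)\le\phi(x)$.*

(b) *If $(\mathrm P_{\underline t})$ is feasible, then $\phi(\bar x)\le LB(T)+Kw(T)$.*

*Proof.* (a) The point $x$ is feasible for $(\mathrm P_{\underline t})$. Using (2.1), $\bar f_i\ge f_i(x)$ and $g_i(x)\ge\underline t_i$, we get

$$LB(T)\le\underline h(g(x))\le\sum_{i=1}^p\frac{f_i(x)}{\underline t_i}-\sum_{i=1}^pf_i(x)\Big(\frac1{\underline t_i}-\frac1{g_i(x)}\Big)=\phi(x).$$

(b) Let $t\in T$ and consider the three terms of $\underline h(t)$. The first is at least $\phi(\bar x)$, since $f_i(\bar x)>0$ and $g_i(\bar x)\ge\underline t_i$. The second is nonnegative. The subtracted sum is at most $Kw(T)$, since $1/\underline t_i-1/t_i=(t_i-\underline t_i)/(\underline t_it_i)\le w(T)/\theta^2$. □

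## 3 Algorithm and its Theoretical Analysis

We now state the algorithm and derive its convergence and complexity from one counting lemma.

### 3.1 Branch and bound algorithm

**BB Algorithm** ([7, Section 4.1]):

**Step 0:** Fix $\varepsilon\ge0$. Solve $(\mathrm P_{\underline t^0})$, call its solution $\tilde x^0$, and compute $LB(T^0)$. Put $S=\{T^0\}$ and $k=0$.

**Step 1:** Put $UB_k=\phi(\tilde x^k)$. Delete from $S$ every box $T$ with $LB(T)\ge UB_k-\varepsilon$. If $S$ is now empty, stop and return $\tilde x^k$.

**Step 2:** Select a box $T^k\in S$ with the least lower bound. Cut it at the midpoint of a longest edge, and replace it in $S$ by its two halves.

**Step 3:** The lower half has the same lower corner as $T^k$ and inherits its solution and multiplier. Solve the linear program of the upper half, and compute both lower bounds. Let $\tilde x^{k+1}$ be whichever of $\tilde x^k$ and the new solution has the smaller value of $\phi$, keeping $\tilde x^k$ if the program is infeasible. Increase $k$ by one and go to Step 1.

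Only the presentation differs from [7]. The box selected here as $T^k$ is called $T^{k+1}$ there, and the deletion and stopping tests are collected in Step 1. Ties may be broken arbitrarily, and any optimal solutions and multipliers may be used.

### 3.2 Convergence of BB Algorithm

The boxes generated in a run form a binary tree whose root $T^0$ has depth $0$. No node is selected twice. For $\delta>0$, let $r_i$ be the least nonnegative integer with $2^{-r_i}L_i\le\delta$, and put

$$r=r_1+\dots+r_p,\qquad N(\delta)=2^r.$$

**Lemma 3.1.** *For every $\delta>0$, fewer than $N(\delta)$ of the selected boxes satisfy $w(T^k)>\delta$.*

*Proof.* If $w(T^k)>\delta$, then the cut of $T^k$ and the cuts of all its ancestors halve edges longer than $\delta$. At most $r_i$ of these cuts are in direction $i$, so $T^k$ has depth less than $r$. A binary tree has at most $2^r-1$ nodes of depth less than $r$. □

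The next theorem contains [7, Theorem 4.2].

**Theorem 3.2.** *Let $\varepsilon\ge0$. If BB Algorithm stops and returns $\tilde x^k$, then $\phi(\tilde x^k)\le v+\varepsilon$. If it does not stop, then $\phi(\tilde x^k)\to v$, and all accumulation points of $\{\tilde x^k\}$ are global minimizers of* (P).

*Proof.* Fix a minimizer $x^*$ of (P), and consider Step 1 with index $k$, just after the deletions. The boxes in $S$ and the boxes deleted so far cover $T^0$. Hence one of them, say $T^*$, contains $g(x^*)$, and $LB(T^*)\le v$ by Lemma 2.1(a). Since the upper bounds never increase, every deleted box has $LB(T)\ge UB_k-\varepsilon$. Every box in $S$ has $LB(T)<UB_k-\varepsilon$.

If the algorithm stops here, then $T^*$ has been deleted, and so $UB_k-\varepsilon\le LB(T^*)\le v$.

Otherwise $T^k$ has the least lower bound among all these boxes, deleted or not, so $LB(T^k)\le LB(T^*)\le v$. In particular, its linear program is feasible. The solution $\bar x$ of that program was a candidate for the incumbent when it was computed, so $UB_k\le\phi(\bar x)$. Lemma 2.1(b) now gives

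$$LB(T^k)\le v\le\phi(\tilde x^k)\le LB(T^k)+Kw(T^k).\tag{3.1}$$

In an infinite run, $w(T^k)\to0$ by Lemma 3.1, and therefore $\phi(\tilde x^k)\to v$ by (3.1). As $\Omega$ is closed and $\phi$ is continuous on it, each accumulation point of $\{\tilde x^k\}$ lies in $\Omega$ and has value $v$. □

### 3.3 Computational complexity of BB Algorithm

As in [7], we measure the work by the number of programs $(\mathrm P_{\underline t})$ solved. The computation of $T^0$ and the $\bar f_i$, the evaluation of (2.2) and the handling of $S$ are not counted. For $\varepsilon>0$ put

$$M_i=\max\Big\{1,\Big\lceil\frac{pUL_i}{\varepsilon\theta^2}\Big\rceil\Big\},\qquad i=1,\dots,p.$$

**Theorem 3.3.** *If $\varepsilon>0$, BB Algorithm stops with an $\varepsilon$-optimal solution after solving at most*

$$N(\varepsilon/K)=\prod_{i=1}^p2^{\lceil\log_2M_i\rceil}<2^p\prod_{i=1}^pM_i$$

*programs $(\mathrm P_{\underline t})$.*

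*Proof.* By Step 1 and (3.1), every selected box satisfies

$$\varepsilon<UB_k-LB(T^k)\le Kw(T^k).\tag{3.2}$$

By Lemma 3.1 there are at most $N(\varepsilon/K)-1$ cuts. Each cut costs one program, and Step 0 costs one more. For $\delta=\varepsilon/K$, the number $2^{r_i}$ is the least power of two that is at least $M_i$, which gives the formula. Theorem 3.2 gives $\varepsilon$-optimality. □

**Remark 3.4.** The count stated in [7, Theorem 4.4] is $\prod_i\lceil pUL_i/(\varepsilon\theta^2)\rceil$. It vanishes if some denominator is constant, and equals $\prod_iM_i$ otherwise. It comes from dividing the $i$th edge of $T^0$ into $M_i$ equal parts, which midpoint cuts can do only when $M_i$ is a power of two.

The count $\prod_iM_i$ does hold after a small change in Step 2: cut a longest edge at an interior point of this equal division, instead of at its midpoint. Indeed, neither (3.2) nor the first assertion of Theorem 3.2 depends on where the cuts are made. By induction every box is a union of grid cells. By (3.2), a longest edge of a selected box, say the $i$th, is longer than $\varepsilon/K\ge L_i/M_i$, so it has an interior division point. After $k$ cuts the $\prod_iM_i$ cells are split among $k+1$ listed or deleted boxes, and exactly $k+1$ programs have been solved. Hence $k+1\le\prod_iM_i$.

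## 4 An Example

The following instances show that, with midpoint cuts, the number of programs solved up to termination is not bounded by any absolute constant times $\prod_iM_i$. They play no part in the proofs above.

**Example 1.** Let $p\ge1$, $x=(y,z)$, $\Omega=[0,4]^p\times[0,1]^p$, and

$$g_i(x)=1000+y_i,\qquad f_i(x)=g_i(x)+(10^6-1004)z_i,\qquad\varepsilon=\frac{4p}3.$$

Then $\theta=1000$, $U=10^6$ and $L_i=4$, so $\prod_iM_i=3^p$.

For any box $T=[\underline t,\bar t]\subseteq T^0$, the unique solution of $(\mathrm P_{\underline t})$ has $g(\bar x)=\underline t$ and $z=0$. Hence $UB_k=p$ for all $k$. Applying (2.1) at the point with $g(x)=\bar t$ and $z=0$ gives

$$h(\underline t)+\lambda^\top(\bar t-\underline t)\le p+\sum_{i=1}^p\frac{\bar t_i-\underline t_i}{\underline t_i}.$$

Since $(10^6-1004)/1004^2>0.99$, it follows that

$$UB_k-LB(T)\ge p-\underline h(\bar t)\ge\sum_{i=1}^p\frac{10^6-\bar t_i}{\underline t_i\bar t_i}(\bar t_i-\underline t_i)\ge0.99\sum_{i=1}^p(\bar t_i-\underline t_i).$$

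Along any branch, the first $p$ cuts reduce all edges from $4$ to $2$, and each of the next $p$ cuts reduces one edge from $2$ to $1$. Thus the edge lengths of a box of depth $d\le1.65p$ sum to at least $3p-d\ge1.35p$. For such a box,

$$UB_k-LB(T)\ge1.3365p>\varepsilon,$$

so it is never deleted and must be cut before the algorithm stops. Counting Step 0, the algorithm therefore solves at least

$$2^{\lfloor1.65p\rfloor+1}>2^{1.65p}>3.1^p$$

programs. This exceeds $3^p$ for every $p$, by a factor that tends to infinity with $p$. For $p=1$ and $p=2$ the lower bound is $4$ and $16$ respectively, so the bound $4^p$ of Theorem 3.3 is attained in these two cases.

## 5 Conclusion

The convergence theorem of Huang and Shen follows in full from inequality (3.1) and the fact that only finitely many selected boxes have an edge longer than a given $\delta>0$. For $\varepsilon>0$, the same two facts bound the number of linear programs solved up to termination. With nonconstant denominators, the product stated in [7] is a valid bound once its factors are rounded up to powers of two, or once the cuts are moved to the points of a fixed grid.
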